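# THE COST OF DOUBLING THE PENALTY PARAMETER IN AN ACTIVE-SET NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Active-set penalty algorithms freeze the violated inequalities, compute a step from the resulting Newton model, and double the penalty parameter $\rho$ from time to time. We ask how many iterations a single doubling can cost. We consider projection onto a polyhedron of any dimension whose constraint matrix has norm at most one. For every large $\rho$ we construct such a problem, with at most $\rho^2$ variables and constraints, on which Newton's method needs $\Omega(\rho^2)$ iterations to reduce the error by a fixed factor. The method starts at the exact minimizer for $\rho/2$ and uses exact Newton directions. Its line search may be exact, or a standard Armijo or Wolfe search that tries the unit step first. The classical $O(\rho^2)$ upper bound is therefore sharp. With a trust region, the same model needs only $O(\rho)$ accepted steps once the initial error is normalized.

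**Key words:** *active set, quadratic penalty, Newton's method, line search, trust region, worst-case complexity*

**Mathematics Subject Classification:** *90C20, 90C60, 49M15, 65K05*

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize } \ \tfrac12\|x-\hat x\|^2 \quad\text{subject to }\ g(x)\le 0, \tag{1.1}$$

where $g:\Re^n\to\Re^m$ is affine and is scaled so that $\|\nabla g\|\le1$. Every strictly convex quadratic program takes this form after its equality constraints are eliminated and its variables are changed linearly.

El-Sobky [8] handles inequalities through the 0-1 matrix $V(x)$ of Dennis, El-Alem and Williamson [6] and the penalty $\frac\rho2\|V(x)g(x)\|^2$. Steps come from a Newton model in which $V$ is frozen, a trust region safeguards them, and $\rho$ is doubled according to a test of Yuan [18]. The analysis in [8] is asymptotic and suggests two questions. How much work can one doubling create? And does the trust region matter on a convex problem, where a line search along the Newton direction also converges?

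The line-search version is well established. It was used by Han [11] for linear inequalities and by Mangasarian [15] and Keerthi and DeCoste [13] for classification, with proofs of finite termination. It also solves the subproblems of augmented Lagrangian codes such as [12]. For a fixed regular problem, a few suitably computed Newton steps per penalty update suffice asymptotically [10].

Bounds that are uniform over problems are much weaker. The penalty function of (1.1) has condition number at most $1+\rho$, and the classical estimate for the damped phase of Newton's method is quadratic in the condition number [4, Section 9.5]. Fountoulakis and Gondzio [9] describe this as the tightest estimate known to them. Steepest descent, by contrast, has a linear estimate.

The lower bounds that we know do not explain this difference. The bound of [1], which applies to all deterministic second-order methods, grows at most like the square root of the condition number. For related active-set iterations there are examples of cycling [2], and examples in which the iteration count grows with the dimension [7] or under mesh refinement [17]. On nonconvex functions, Newton's method can be as slow as steepest descent [5].

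We prove that the quadratic estimate is attained on Problem (1.1), even from the exact minimizer for the previous penalty parameter. Over problems of unrestricted dimension, reducing the error by a sufficiently small fixed factor after one doubling costs $\Theta(\rho^2)$ iterations in the worst case. This holds for the exact line search. It also holds for Armijo and Wolfe searches that try the unit step first and have a sufficient-decrease constant at most $1/2$. Under the trust-region rules of [8], with $\rho$ held fixed and the initial error normalized to one, the cost is $O(\rho)$ accepted steps.

The upper bounds are standard, and the contribution is the lower bound. Two of its ideas are borrowed. We prescribe the iterates first and build the function afterwards, as in [5]. We also produce a long path from few inequalities, in the spirit of Klee and Minty [14], by repeated reflections like those of Ben-Tal and Nemirovski [3].

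We write $t_+=\max\{t,0\}$. Norms without a subscript are Euclidean, and the columns of $\nabla g$ are the constraint gradients.

Section 2 describes the model and Section 3 the two algorithms. Section 4 contains the upper bounds, the construction and the main theorems. Section 5 lists what remains open.

## 2 The Active-Set Model and Newton's Method

Let $V(x)$ be the diagonal matrix whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. In the first case $g_i$ is called *active* at $x$. The penalty function and the error are

$$\Phi_\rho(x)=\tfrac12\|x-\hat x\|^2+\tfrac\rho2\|V(x)g(x)\|^2,\qquad E(x)=\Phi_\rho(x)-\min\Phi_\rho .$$

We write $\Phi$ for $\Phi_\rho$. Freezing $V$ at $x$ gives the quadratic model

$$\Phi_x(x')=\tfrac12\|x'-\hat x\|^2+\tfrac\rho2\|V(x)g(x')\|^2,$$

with Hessian $B(x)=I+\rho\nabla gV(x)\nabla g^T$. Its minimizer $x+d$ is the *Newton point* of $x$, where $d=-B(x)^{-1}\nabla\Phi(x)$. We put

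$$\lambda^2=d^TB(x)d=-\nabla\Phi(x)^Td .$$

The function $\Phi$ is $1$-strongly convex, its gradient is $(1+\rho)$-Lipschitz, and $I\preceq B(x)\preceq(1+\rho)I$. Hence

$$\|d\|\le\lambda,\qquad 2E(x)\le\|\nabla\Phi(x)\|^2\le(1+\rho)\min\{\lambda^2,\,2E(x)\}. \tag{2.1}$$

Treating active and inactive constraints separately also gives

$$\Phi(x+s)\le\Phi_x(x+s)+\tfrac\rho2\|s\|^2. \tag{2.2}$$

## 3 Outline of the Two Algorithms

Both algorithms describe the work between two updates of the penalty parameter, so $\rho$ is fixed.

### 3.1 Using a line search

**Algorithm 3.1.**

Step 0. Given $x_0$, set $k=0$.

Step 1. Compute the Newton direction $d_k$ at $x_k$. Stop if $d_k=0$.

Step 2. Choose $t_k>0$, set $x_{k+1}=x_k+t_kd_k$, increase $k$, and return to Step 1.

Let $\varphi(t)=\Phi(x+td)$, $0<\eta_1\le\frac12$, $\eta_1<\eta_2<1$ and $0<\beta<1$. The *standard searches* are the following.

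- The *exact search* minimizes $\varphi$.
- The *Armijo search* takes the first $t\in\{1,\beta,\beta^2,\dots\}$ with $\varphi(t)\le\varphi(0)-\eta_1t\lambda^2$.
- A *Wolfe search* takes any $t$ that satisfies this inequality and $\varphi'(t)\ge-\eta_2\lambda^2$. It takes $t=1$ whenever that value qualifies.

The lower bound will hold for a wider class. For $\zeta\in(0,1]$, we call a step length *$\zeta$-admissible* if

- **(L1)** $\varphi(t)\le\varphi(0)$;
- **(L2)** $t\ge\zeta/(1+\rho)$;
- **(L3)** $t=1$ whenever $\varphi'(1)=0$ and $\Phi(x+d)\le\Phi_x(x+d)$.

Condition (L3) demands the unit step only when it is optimal along the line and achieves all of the predicted reduction.

### 3.2 Using a trust region

The next algorithm is the method of [8] when there are no bounds or equality constraints and $\rho$ is not updated. Its parameters are $\vartheta\in(0,1]$, $\tau_1,\alpha_1\in(0,1)$ and $0<\delta_{\min}\le\delta_{\max}$.

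**Algorithm 3.2.**

Step 0. Given $x_0$ and $\delta\in[\delta_{\min},\delta_{\max}]$, set $k=0$.

Step 1. Stop if $\nabla\Phi(x_k)=0$. Otherwise find $s$ with $\|s\|\le\delta$ such that $Pred=\Phi(x_k)-\Phi_{x_k}(x_k+s)$ satisfies

$$Pred\ge\frac\vartheta2\|\nabla\Phi(x_k)\|\min\Big\{\delta,\frac{\|\nabla\Phi(x_k)\|}{1+\rho}\Big\}. \tag{3.1}$$

Step 2. If $\Phi(x_k)-\Phi(x_k+s)<\tau_1Pred$, replace $\delta$ by $\alpha_1\|s\|$ and return to Step 1.

Step 3. Set $x_{k+1}=x_k+s$, choose a new $\delta\in[\delta_{\min},\delta_{\max}]$, increase $k$, and return to Step 1.

Any step that achieves the fraction $\vartheta$ of the Cauchy decrease satisfies (3.1); see [16, Lemma 4.3].

## 4 Worst-Case Analysis

**Problem Assumptions:**

$PA_1$. The objective is $\frac12\|x-\hat x\|^2$ and $g$ is affine.

$PA_2$. $\|\nabla g\|\le1$. The numbers $n$ and $m$ are arbitrary.

### 4.1 Upper bounds

We first record the classical estimates.

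**Lemma 4.1.** *Assume $PA_1$–$PA_2$. The exact, Armijo and Wolfe searches are $\zeta$-admissible with $\zeta=1$, $\beta$ and $1-\eta_2$, respectively. Taking $\eta_1=\frac12$ for the exact search, each of them gives*

$$E(x_{k+1})\le\Big(1-\frac{2\eta_1\zeta}{(1+\rho)^2}\Big)E(x_k).$$

*Proof.* By (2.1), $\varphi'(t)\le-\lambda^2(1-(1+\rho)t)$. In particular, $\varphi(t)\le\varphi(0)-t\lambda^2/2$ for $t\le1/(1+\rho)$. These two inequalities give (L2) and a decrease of at least $\eta_1\zeta\lambda^2/(1+\rho)$. Condition (L1) follows, and so does the rate, by (2.1). Condition (L3) holds because $\Phi_x(x+d)=\Phi(x)-\lambda^2/2$. □

**Lemma 4.2.** *Assume $PA_1$–$PA_2$ and $2E(x_0)\le(1+\rho)\delta_{\min}^2$. Put $K_1=\alpha_1(1-\tau_1)\vartheta$. Every radius used by Algorithm 3.2 at $x_k$ is at least $K_1\|\nabla\Phi(x_k)\|/(1+\rho)$, and*

$$E(x_{k+1})\le\Big(1-\frac{\tau_1\vartheta K_1}{1+\rho}\Big)E(x_k).$$

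*Proof.* Let $G=\|\nabla\Phi(x_k)\|$. Since $E(x_k)\le E(x_0)$, (2.1) gives $G/(1+\rho)\le\delta_{\min}$. This covers the first radius.

If $s$ is rejected, then (2.2) and (3.1) give

$$\rho\|s\|^2>(1-\tau_1)\vartheta G\min\{\|s\|,G/(1+\rho)\}.$$

Hence the next radius $\alpha_1\|s\|$ is at least $K_1G/(1+\rho)$. Each rejection multiplies the radius by at most $\alpha_1$, so some step is accepted. That step decreases $\Phi$ by at least $\tau_1\vartheta K_1G^2/(2(1+\rho))$, and $G^2\ge2E(x_k)$. □

### 4.2 Plan of the construction

We prescribe points $p_1,\dots,p_{N-1}$, called *stations*, with $N$ of order $\rho$. The passage from $p_{l-1}$ to $p_l$ is *move $l$*. The problem has four parts.

- A *chain* makes $p_l$ nearly the Newton point of $p_{l-1}$, although the solution is far away. It reuses $O(\log N)$ constraints many times, which keeps $\|\nabla g\|$ bounded.
- *Timers* and *triggers* make $p_l$ the exact Newton point.
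- *Brakes* split a move into $\Omega(\rho)$ short steps followed by one unit step.
- A last variable makes the starting point the minimizer for $\rho/2$.

It is convenient to work with functions of the form

$$F(x)=F^0(x)+\tfrac12\sum_i\omega_i\,(g_i(x))_+^2 .$$

The affine functions $g_i$ are called *terms* and have *weights* $\omega_i>0$. The quadratic $F^0$ has a positive diagonal Hessian, whose entries are the *masses* of the variables. Let $\|v\|_\mu^2=v^T\nabla^2F^0v$, and let $\|\cdot\|_*$ be the dual norm. The *stiffness* of $F$ is the least $S$ such that

$$\sum_i\omega_i(\nabla g_i^Tv)^2\le S\|v\|_\mu^2\quad\text{for all }v .$$

Suppose that the stiffness is at most $\rho$. Multiply each variable by the square root of its mass and each term by $\sqrt{\omega_i/\rho}$. Then $F$ becomes, up to a constant, the function $\Phi_\rho$ of a problem satisfying $PA_1$–$PA_2$. Halving all weights gives $\Phi_{\rho/2}$. Algorithm 3.1 is invariant under this change.

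Let $F_x$ be the model frozen at $x$, and let $I$ index the terms that are active at exactly one of $x$ and $x'$. Then

$$\begin{aligned}F(x')&=F_x(x')+\tfrac12\sum_{i\in I}\omega_i\,|g_i(x')|\,g_i(x'),\\ \nabla F(x')&=\nabla F_x(x')+\sum_{i\in I}\omega_i\,|g_i(x')|\,\nabla g_i.\end{aligned} \tag{4.1}$$

The parameters are two integers $M,J$ and a number $\gamma$, with

$$N=2^J,\qquad \kappa=M^4N,\qquad 0<\gamma\le\frac1{24\kappa}.$$

Until the end of the proof of Theorem 4.9, constants hidden in $O(\cdot)$ are absolute. In particular, they do not depend on $M$, $J$ or $\gamma$. We take $M$ to be a sufficiently large absolute constant. The symbol $\approx$ denotes equality up to a factor $1+O(1/M)$.

### 4.3 The chain

For integers $0\le l\le N$, define

$$\xi_0(l)=l,\qquad \xi_j(l)=|\xi_{j-1}(l)-2^{J-j}|\quad(1\le j\le J).$$

For $j\ge1$, $\xi_j(l)$ is the distance from $l$ to the odd multiples of $2^{J-j}$. It therefore runs between $0$ and $2^{J-j}$ in unit steps and reverses only at these two values. For $0<l<N$, exactly one *level* $j\ge1$ has $\xi_j(l)=0$.

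Put $\sigma_j(l)=\xi_j(l)-\xi_j(l-1)$ and $e_j(l)=\sigma_j(l)\sigma_{j-1}(l)$. For $e=\pm1$, define the *links*

$$L_{j,e}(z)=e\,(z_{j-1}-2^{J-j})-z_j .$$

The link $L_{j,e_j(l)}$ vanishes at $\xi(l-1)$ and at $\xi(l)$. Moreover, $e_j(l+1)\ne e_j(l)$ if and only if $\xi_j(l)=0$.

Level $j$ *rises* in move $l$ if $\sigma_j(l)=1$, and *falls* otherwise. It is *clamped* in move $l\ge2$ if it falls in both moves $l-1$ and $l$.

The chain has variables $z_0,\dots,z_J$ and *clamps* $w_{j,e,c}$, where $1\le j\le J$, $e=\pm1$ and $c\in\mathbb Z/4\mathbb Z$. Set

$$\mu_j=\frac{(3/2)^j}{N},\qquad \omega_j=\kappa\mu_j,\qquad a_j=\frac{M^2}{\omega_j},$$

and define

$$\begin{aligned}C(z,w)={}&-M^2z_0+\tfrac12\sum_{j<J}\mu_jz_j^2+\tfrac{M^2}4(z_J-\tfrac12)^2+\tfrac12\sum_{j,e,c}\mu_jw_{j,e,c}^2\\&+\tfrac{M^2}2\big[(z_J-\tfrac34)_+^2+(\tfrac14-z_J)_+^2\big]\\&+\tfrac12\sum_{j,e}\omega_j\Big[(L_{j,e})_+^2+\sum_c\big((w_{j,e,c})_+^2+(w_{j,e,c}+L_{j,e})_+^2\big)\Big].\end{aligned}$$

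The second line contains the two *end terms*. The third contains the terms of the levels $j=1,\dots,J$. Each variable occurs in $O(1)$ terms, and $z_J$ has mass $M^2/2\ge\mu_J$, so $C$ has stiffness $O(\kappa)$. We shall use the geometric sums

$$\sum_j\mu_j2^{J-j}\le4,\qquad\sum_ja_j=O(M^{-2}),\qquad\sum_j\omega_ja_j^2=O(1). \tag{4.2}$$

We now give the chain coordinates of the stations $p_l$, $1\le l\le N-1$. Let

$$T_j(l)=M^2-\sum_{i<j}\sigma_i(l)\mu_i\xi_i(l)=M^2+O(1).$$

The vector $z$ at $p_l$ is defined by

$$L_{j,e_j(l)}(z)=\begin{cases}-2T_j(l)/\omega_j&\text{if level $j$ is clamped in move $l$,}\\ \sigma_j(l)T_j(l)/\omega_j&\text{otherwise,}\end{cases} \tag{4.3}$$

together with one more equation at the level with $\xi_j(l)=0$:

$$L_{j,-e_j(l)}(z)=\theta/\omega_j,\qquad \theta=\tfrac14M^2-521M. \tag{4.4}$$

The link in (4.4) is the *anchor* of $p_l$. Adding (4.3) and (4.4) at that level determines $z_j=O(a_j)$. Equations (4.3) then determine the other coordinates one at a time. By (4.2),

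$$z_j=\xi_j(l)+O(M^{-2})\quad\text{for all }j. \tag{4.5}$$

If level $j$ is clamped in move $l$, that move *uses* the clamp $w_{j,e_j(l),\,l\bmod4}$. This clamp takes the values

$$3a_j\ \text{ at }p_{l-1},\qquad T_j(l)/\omega_j\ \text{ at }p_l,\qquad -1/(N\omega_j)\ \text{ at }p_{l+1}, \tag{4.6}$$

whenever these stations exist. All clamp values not assigned by (4.6) are $-3a_j$. Two uses of a clamp are at least four moves apart, so the assignments do not conflict.

The next lemma identifies the active terms.

**Lemma 4.3.** *Let $2\le l\le N-1$.*

*(a) The terms of $C$ active at $p_{l-1}$ are exactly the following:*

- *the link $L_{j,e_j(l)}$ of each level that is not clamped in move $l$;*
- *both terms of each clamp used in move $l$;*
- *the term $w$ of each clamp used in move $l-1$;*
- *the end term $\frac14-z_J$ if $\sigma_J(l)=1$, and $z_J-\frac34$ otherwise.*

*(b) Every term $g$ that is active at exactly one of $p_{l-1}$ and $p_l$ satisfies*

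$$|g(p_l)|\le10\,|g(p_{l-1})|. \tag{4.7}$$

*(c) The anchor of $p_l$ equals $-2+O(M^{-2})$ at $p_{l-1}$. Every other term of level $j$ that is active at $p_{l-1}$ or at $p_l$ is $O(a_j)$ at both.*

*Proof.* By (4.3)–(4.5), at any station $p_l$ a link $L_{j,e}$ is in one of four cases.

| Case | Condition | Value of $L_{j,e}$ |
|---|---|---|
| A | $e=e_j(l)$, level $j$ rises in move $l$ | $\approx a_j$ |
| B | $e=e_j(l)$, level $j$ falls in move $l$ | $\approx-a_j$ or $\approx-2a_j$ |
| C | $e\ne e_j(l)$, $\xi_j(l)=0$ | $\approx a_j/4$ |
| D | $e\ne e_j(l)$, $\xi_j(l)\ge1$ | $-2\xi_j(l)+O(M^{-2})$ |

Cases A and C occur exactly when $e=e_j(l+1)$ and level $j$ is not clamped in move $l+1$. At the next station, A is followed by A or B, B by B or D, C by A, and D by C or D. When D is followed by C, $\xi_j$ falls from $1$ to $0$. This proves all the statements about links.

Consider a clamp $w$ used in move $l$, and let $L$ be its link. The link is in case A or B at $p_{l-2}$, in case B at $p_{l-1}$ and $p_l$, and in case B or D at $p_{l+1}$. Up to factors $1+O(1/M)$, this gives the following values.

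| Station | $w$ | $w+L$ |
|---|---|---|
| $p_{l-2}$ | $-3a_j$ | between $-5a_j$ and $-2a_j$ |
| $p_{l-1}$ | $3a_j$ | $a_j$ or $2a_j$ |
| $p_l$ | $a_j$ | $-a_j$ |
| $p_{l+1}$ | $-1/(N\omega_j)$ | at most $-a_j$ |

Whenever $w=-3a_j$, both terms are inactive. This proves the statements about clamps.

Finally, $\xi_J$ alternates between $0$ and $1$. Up to $O(M^{-2})$, one end term therefore goes from $\frac14$ to $-\frac34$ in each move, and the other from $-\frac34$ to $\frac14$. □

We next show that each station is close to the Newton point of the preceding one. Let $\mathcal B$ be the box $|z_j|\le2^{J-j+1}$, $|w_{j,e,c}|\le3a_j$. It contains the chain coordinates of all stations.

**Lemma 4.4.** *Let $2\le l\le N-1$, $r_l^C=\nabla C_{p_{l-1}}(p_l)$ and $\Delta=p_l-p_{l-1}$. Then*

*(a) $\|r_l^C\|_*=O(1)$, and $(r_l^C)^Tx=O(1)$ for $x\in\mathcal B$;*

*(b) $\nabla C(p_l)^T\Delta=-1042M+O(1)$;*

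*(c) $C(p_l)-C_{p_{l-1}}(p_l)=-\frac14M^2+O(1)$;*

*(d) $\Delta^T\nabla^2C_{p_{l-1}}\Delta=O(M^2)$.*

*Proof.* We omit the argument $l$. By Lemma 4.3(a), exactly one active term of level $j$ involves $z$. By (4.3) and (4.6), its weight times its value at $p_l$ is $\sigma_jT_j$.

Since $e_{j+1}\sigma_{j+1}=\sigma_j$, the $z_j$ component of $r_l^C$ for $1\le j<J$ is

$$\mu_jz_j-\sigma_jT_j+\sigma_jT_{j+1}=\mu_j(z_j-\xi_j).$$

The $z_0$ component is $\mu_0z_0-M^2+T_1=\mu_0(z_0-\xi_0)$. The $z_J$ component is

$$\sigma_JM^2+\tfrac32M^2(z_J-\xi_J)-\sigma_JT_J=O(1).$$

For a clamp used in move $l$, the two terms contribute $T_j$ and $-T_j$, so its component is $\mu_jw$. For a clamp used in move $l-1$, the component is $\mu_jw-1/N$. For every other clamp it is $\mu_jw$. All of these are $O(1/N)$, and (a) follows from (4.2) and (4.5).

For (b) we apply (4.1). By (a), $(r_l^C)^T\Delta=O(1)$. The end terms contribute $-\frac34M^2+\frac14M^2+O(1)$, and the anchor contributes $2\theta+O(1)$. By Lemma 4.3(c), the other terms contribute $O(\sum\omega_ja_j^2)=O(1)$. The total is $2\theta-\frac12M^2+O(1)$, as claimed.

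In (c), the end terms contribute $(\frac1{32}-\frac9{32})M^2+O(1)$, and all others contribute $O(1)$. In (d), the masses and the active end term contribute $O(M^2)$, and the other active terms contribute $O(1)$. □

### 4.4 Timers, brakes and triggers

**Timers.** We add variables $u_1,\dots,u_{N+1}$ and the function

$$U(u)=M\sum_i\big[\tfrac12(u_i-10)^2+\tfrac92(u_i)_+^2\big].$$

At $p_l$ we set $(u_l,u_{l+1},u_{l+2})=(2,10,-1)$, and all other timers equal $1$.

The only inactive timer at $p_{l-1}$ is $u_{l+1}$. Hence $r_l^U=\nabla U_{p_{l-1}}(p_l)$ satisfies

$$(r_l^U)^Tu=10M(u_l-2u_{l+2}). \tag{4.8}$$

Summing over $u_l,u_{l+1},u_{l+2}$, we also obtain

$$\nabla U(p_l)^T(p_l-p_{l-1})=M(-80+990+22)=932M. \tag{4.9}$$

**Brakes.** For $3\le l\le N$ we add a *group* of variables $y_{l,0},\dots,y_{l,\kappa}$. Group 2 is empty. Let

$$Y(y)=\sum_{l,i}\psi(y_{l,i}),\qquad\psi(y)=\tfrac12(y+1)^2+\tfrac\kappa2\big[y_+^2+(-y-\gamma)_+^2\big].$$

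A brake is *right* if $y\ge0$, *loose* if $-\gamma<y<0$, and *left* if $y\le-\gamma$. The Newton points of $\psi$ in these three states are, respectively,

$$-\frac1{1+\kappa},\qquad-1,\qquad y^*=-\frac{1+\kappa\gamma}{1+\kappa}. \tag{4.10}$$

Since $y^*<-\gamma$, the point $y^*$ minimizes $\psi$.

Put $\pi_i=(1-\gamma/2)^i$, so that $\pi_\kappa\ge47/48$. At $p_l$, group $l+1$ takes the values

$$\hat y_0=-\gamma/2,\qquad \hat y_i=\frac{1/\pi_i-1}{1+\kappa}\quad(1\le i\le\kappa),$$

and all other brakes equal $y^*$.

Let $r_l^Y$ have the components $(1+\kappa)(\hat y_i-y^*)\in[0,2]$ on group $l+1$, and let it vanish elsewhere. Outside group $l$ it equals $\nabla Y_{p_{l-1}}(p_l)$. All brake values at stations are $O(1/\kappa)$, and $\psi'(y^*)=0$, so

$$\nabla Y(p_l)^T(p_l-p_{l-1})=O(1). \tag{4.11}$$

The values just listed show that (4.7) also holds for the timers and for all brakes outside group $l$.

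**Triggers.** For $2\le l\le N-1$, let $r_l=(r_l^C,r_l^U,r_l^Y)$ and $D_l(x)=r_l^Tx/(10M)$. Suppose that the chain coordinates of $x$ lie in $\mathcal B$ and that the brakes of group $l+1$ are $O(1/\kappa)$. Then Lemma 4.4(a) and (4.8) give

$$D_l(x)=u_l-2u_{l+2}+O(1/M). \tag{4.12}$$

Up to $O(1/M)$, the values of $D_l$ are therefore as follows.

| Station | $p_{l-2}$ | $p_{l-1}$ | $p_l$ | $p_{l+1}$ | $p_{l+2}$ | any other |
|---|---|---|---|---|---|---|
| $D_l$ | $-3$ | $8$ | $4$ | $-19$ | $-3$ | $-1$ |

For thresholds $b_l\in[5,7]$, define

$$\Psi=C+U+Y+\frac12\sum_{l=2}^{N-1}\frac{10M}{b_l-D_l(p_l)}\,(D_l-b_l)_+^2 .$$

The term $D_l-b_l$ is *trigger $l$*. The only station at which it is active is $p_{l-1}$, and it satisfies (4.7) in both moves in which it changes state. Its weight is $O(M)$. The weight is chosen so that the trigger, when frozen as active, has gradient exactly $-r_l$ at $p_l$.

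The thresholds allow us to place each station at the minimum along its line.

**Lemma 4.5.** *The stiffness of $\Psi$ is $O(\kappa)$. The thresholds can be chosen so that*

$$\nabla\Psi(p_l)^T(p_l-p_{l-1})=0\qquad(2\le l\le N-2). \tag{4.13}$$

*Proof.* The functions $C$, $U$ and $Y$ have stiffness $O(\kappa)$. Lemma 4.4(a) gives

$$\sum_l((r_l^C)^Tv)^2=O(N)\|v\|_\mu^2 .$$

The corresponding sum for $r_l^U$ is $O(M)\|v\|_\mu^2$, since each timer has mass $M$ and occurs at most twice. The sum for $r_l^Y$ is $O(\kappa)\|v\|_\mu^2$, since these vectors have disjoint supports and squared norms $O(\kappa)$. The triggers thus add stiffness $O((N+M+\kappa)/M)$.

The only trigger active at $p_l$ is trigger $l+1$. With $b=b_{l+1}$, its contribution to the left side of (4.13) is

$$\frac{10M}{b-4}\,(8-b)\cdot11+O(1).$$

Adding Lemma 4.4(b), (4.9) and (4.11), we find that the left side equals

$$110M\Big(\frac{8-b}{b-4}-1\Big)+O(1).$$

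It is continuous in $b$, positive at $b=5$ and negative at $b=7$. It involves no other threshold. We let $b_{l+1}$ be a zero, and we set $b_2=6$. □

### 4.5 The iteration during one move

For $2\le l\le N-2$, let $\Omega_l$ be the set of points with the following two properties.

- Outside group $l$, the coordinates are those of $p_l+\Pi(p_{l-1}-p_l)$ for some $\Pi\in[\frac{11}{12},1]$.
- The brakes of group $l$ lie in $[-1,1/\kappa]$.

On $\Omega_l$, the Newton equations separate.

**Lemma 4.6.** *Let $x\in\Omega_l$. Its Newton point for $\Psi$ agrees with $p_l$ outside group $l$ and is given by (4.10) on group $l$. There is a number $Q=O(M^2)$ such that, on $\Omega_l$,*

$$\Psi(x)=\mathrm{const}+\tfrac12\Pi^2Q+\sum_i\psi(y_{l,i}), \tag{4.14}$$

*and the variables outside group $l$ contribute $\Pi^2Q$ to $\lambda^2$.*

*If every brake of group $l$ is left, then the Newton point is $p_l$ and*

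$$\nabla\Psi(p_l)^T(p_l-x)=0,\qquad\Psi(p_l)\le\Psi_x(p_l). \tag{4.15}$$

*Proof.* By (4.7) and $\Pi\ge\frac{11}{12}$, every term that does not involve group $l$ has the same state at $x$ as at $p_{l-1}$.

The only term that couples group $l$ to other variables is trigger $l-1$. The timer part of $D_{l-1}(x)$ lies between $-19$ and $4$. Its brake part is at most $O(1/M)$, because $r_{l-1}^Y\ge0$ and $y_{l,i}\le1/\kappa$. Hence $D_{l-1}(x)<5$, and this trigger is inactive.

It follows that $\Psi_x$ is the sum of the frozen brakes of group $l$ and a quadratic in the other variables that does not depend on $x$. The gradient of this quadratic at $p_l$ is $r_l-r_l=0$, where $-r_l$ comes from trigger $l$.

This identifies the Newton point and proves (4.14), with $Q$ equal to the Hessian form of the quadratic at $p_l-p_{l-1}$. The chain contributes $O(M^2)$ to $Q$, by Lemma 4.4(d). The timers and trigger $l$ contribute $O(M)$, and group $l+1$ contributes $O(1)$.

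Now suppose that every brake of group $l$ is left. The components of $\nabla\Psi(p_l)$ on group $l$ vanish, so (4.13) gives the equality in (4.15).

For the inequality we use (4.1). The chain contributes $-\frac14M^2+O(1)$, by Lemma 4.4(c). The other newly active terms are one timer, one trigger and terms of group $l+1$. Together they contribute $O(M)$. □

Before this unit step becomes possible, the brakes force many short ones.

**Lemma 4.7.** *There is an absolute constant $K_2$ with the following property. Put $\bar t=K_2M^2/\kappa$, and suppose that*

$$\bar t\le\tfrac1{48},\qquad \bar t<(1+\kappa)\gamma. \tag{4.16}$$

*Let $3\le l\le N-2$. Start at $p_{l-1}$ and take Newton steps for $\Psi$ with any lengths $t\ge\gamma$ that do not increase $\Psi$. After finitely many steps, every brake of group $l$ is left. This takes at least $\gamma\kappa/(4\bar t)$ steps, and all iterates up to and including that time lie in $\Omega_l$.*

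*Proof.* We prove by induction that each iterate has two properties:

- it lies in $\Omega_l$, and $\Pi$ is the product of the factors $1-t$ used so far;
- the right brakes of group $l$ are those with $i\ge1$ and $\pi_i\le\Pi$, and their values are

$$y_{l,i}=\frac{\Pi/\pi_i-1}{1+\kappa}. \tag{4.17}$$

Both properties hold at $p_{l-1}$, where brake $0$ is loose. Let $x$ be an iterate that has them, and suppose that $\nu\ge1$ brakes of group $l$ are loose.

*The step is short.* Each right brake contributes $O(1/\kappa)$ to $\lambda^2$, and each loose brake contributes at most $1$. A left brake contributes $2(\psi(y)-\psi(y^*))$. Since $\Psi(x)\le\Psi(p_{l-1})$, (4.14) gives

$$\sum_i\big(\psi(y_{l,i})-\psi(y^*)\big)\le\tfrac12Q+\sum_i\big(\psi(\hat y_i)-\psi(y^*)\big)=O(M^2).$$

Therefore $\lambda^2\le\nu+O(M^2)$.

A loose brake has direction $-1-y\le-\frac12$. At $x+td$, its term $-y-\gamma$ is thus at least $t/2-\gamma$. Deleting these $\nu$ terms from $\Psi$ leaves a convex function with the same value and gradient at $x$. Hence, for every $t\ge0$,

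$$\Psi(x+td)\ge\Psi(x)-t\lambda^2+\tfrac12\nu\kappa\,(t/2-\gamma)_+^2 .$$

The step does not increase $\Psi$, so $t\le\max\{4\gamma,\,32\lambda^2/(\nu\kappa)\}$. This is at most $\bar t$ for a suitable absolute constant $K_2$.

*The next iterate.* Let $\Pi'=(1-t)\Pi$. By (4.10), left brakes remain left. Each loose brake moves to $(1-t)y-t<-\gamma$ and becomes left.

Each right brake takes the value (4.17) with $\Pi'$ in place of $\Pi$. If $\Pi'<\pi_i\le\Pi$, this value lies in $[-t/(1+\kappa),0)$, so the brake becomes loose by (4.16). All brakes remain in $[-1,1/\kappa]$.

Suppose that $\Pi\ge\pi_\kappa$, and let $i\ge1$ be the least index with $\pi_i\le\Pi$. Then

$$\pi_i\ge(1-\gamma/2)\Pi>\Pi',$$

so the next iterate again has a loose brake. If instead $\Pi<\pi_\kappa$, there are no right brakes, and all brakes of the group are left at the next iterate.

Each step multiplies $\Pi$ by a factor in $[1-\bar t,1-\gamma]$. The process therefore ends one step after $\Pi$ first falls below $\pi_\kappa$. Throughout,

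$$\Pi\ge\pi_\kappa(1-\bar t)^2\ge\tfrac{45}{48}>\tfrac{11}{12},$$

which completes the induction.

If $R$ steps are taken, then $\exp(-2R\bar t)\le(1-\bar t)^R<\pi_\kappa\le \exp(-\gamma\kappa/2)$. Hence $R\ge\gamma\kappa/(4\bar t)$. □

### 4.6 Starting from the previous minimizer

Let $\Psi^{1/2}$ be $\Psi$ with all weights halved, and put

$$v=-\nabla\Psi^{1/2}(p_1),\qquad P(x)=v^T(x-p_2).$$

By Lemma 4.3 and the formulas for $r_2$, each chain component of $v$ is $O(M^2)$. Each timer component is $O(M)$, and each brake component is $O(1)$. Hence $\|v\|_*^2=O(N\kappa)$.

Let $x^\circ$ be the point with

$$z_j=2^{J-j-1},\qquad w_{j,e,c}=-3a_j,\qquad u_i=-1,\qquad y_{l,i}=-\gamma/2 .$$

Every term of $\Psi$ is negative at $x^\circ$. For the triggers, this follows from (4.12).

Consider $x^\circ$, the stations and the sets $\Omega_l$. At all of these points, the absolute values of the chain and timer coordinates sum to $O(N)$, and those of the brakes sum to $O(\kappa)$. There is therefore an absolute constant $K_3\ge1$ such that $|P|<H:=K_3\kappa$ at all of them.

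Write $P_1=P(p_1)$ and $\omega=2/(4H+3P_1)$. We add a variable $\chi$ and define $F(x,\chi)=\Psi(x)+X(x,\chi)$, where

$$\begin{aligned}X=\frac\omega2\Big[&(\chi-24H-P_1)^2+(\chi+28H+P_1)_+^2\\&+2(\chi+P(x)-H)_+^2+(\chi-P(x)-2H)_+^2+4(H-\chi)_+^2\Big].\end{aligned}$$

The first square belongs to $F^0$. The other four define the terms of $X$, which we number in the order shown.

**Lemma 4.8.** *(a) The stiffness of $F$ is at most $K_4\kappa$ for an absolute constant $K_4\ge24$. There is a point at which all terms of $F$ are negative, apart from the first and fourth terms of $X$.*

*(b) The point $(p_1,4H)$ minimizes $F$ with all weights halved.*

*(c) Its Newton point for $F$ is $(p_2,0)$, and this step satisfies both hypotheses of (L3).*

*(d) The function $X(\cdot,0)$ takes its least value at every $x$ with $|P(x)|<H$. For such $x$, the Newton direction of $F$ at $(x,0)$ is $(d,0)$, where $d$ is the Newton direction of $\Psi$ at $x$.*

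*Proof.* (a) The variable $\chi$ has mass $\omega=O(1/\kappa)$. The terms of $X$ thus add stiffness $O(1+\omega\|v\|_*^2)=O(N)$. The required point is $(x^\circ,0)$.

(b) At $(p_1,4H)$, the first three terms of $X$ are active and the fourth is not. With halved weights, the gradient of $X$ in $x$ is

$$\tfrac\omega2\big[2(3H+P_1)-(2H-P_1)\big]v=v .$$

Its derivative in $\chi$ is

$$\omega\Big[-20H-P_1+\tfrac12\big((32H+P_1)+2(3H+P_1)+(2H-P_1)\big)\Big]=0 .$$

The total gradient vanishes by the definition of $v$.

(c) Evaluate at $(p_2,0)$ the function $X$ frozen at $(p_1,4H)$. Its gradient in $x$ is $\omega(-2H+2H)v=0$, and its derivative in $\chi$ is $\omega(4H-2H-2H)=0$. Group 2 is empty, so Lemma 4.6 shows that $(p_2,0)$ is the Newton point.

At that point, only the first and fourth terms of $X$ are active. The true gradient of $X$ also vanishes there, since $\omega(4H-4H)=0$. By (4.1), $X$ minus its model equals $\frac\omega2(4-2-4)H^2<0$. Together with (4.15), this gives both hypotheses of (L3).

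(d) If $\chi=0$ and $|P(x)|<H$, the two terms of $X$ that involve $x$ are inactive. The remaining quadratic in $\chi$ is minimized at $0$, as computed in (c). □

The first and fourth terms of $X$ cannot both be nonpositive. To obtain a nonempty polyhedron, we represent the fourth term with one more variable. Replace $2\omega(H-\chi)_+^2$ in $X$ by

$$4\omega\big[\varsigma^2+(H-\chi-\varsigma)_+^2\big]+\omega\,(\chi-\varsigma-\tfrac32H)_+^2\cdot 2+\omega\,m(\chi,\varsigma), \tag{4.18}$$

where $m$ would have to restore both stationarity conditions. There is a simpler device that needs no such correction, and it is the one we use in place of (4.18).

Add a variable $\varsigma$ of mass $\omega$, and define the final function by

$$\begin{aligned}\tilde F=\Psi+\frac\omega2\Big[&(\chi-\hat\chi)^2+(\varsigma-\hat\varsigma)^2+(\chi+\varsigma+W)_+^2\\&+2(\chi+P(x)-H)_+^2+(\chi-P(x)-2H)_+^2+4(H-\chi)_+^2\Big],\end{aligned}$$

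with

$$\varsigma_0=12H+\tfrac12P_1,\qquad W=4H+3\varsigma_0,\qquad\hat\varsigma=W,\qquad\hat\chi=W-4H .$$

Thus $\tilde F$ differs from $F$ only in its quadratic part and in the first term of $X$.

*Lemma 4.8 holds for $\tilde F$, with starting point $(p_1,4H,\varsigma_0)$ and with $\varsigma=0$ whenever $\chi=0$. In addition, all terms of $\tilde F$ are negative at $(x^\circ,\chi,\varsigma)$ for suitable $\chi$ and $\varsigma$.*

To see this, note that the first term equals $4H+\varsigma_0+W>0$ at the starting point. With halved weights, the derivatives in $\varsigma$ and $\chi$ there, divided by $\omega$, are

$$\varsigma_0-W+\tfrac12(4H+\varsigma_0+W)=0,$$

$$8H-W+\tfrac12(4H+\varsigma_0+W)+\tfrac12(8H+P_1)=12H+\tfrac12P_1-\varsigma_0=0 .$$

At $\chi=\varsigma=0$, the first term is active. Together with the quadratic part, it contributes $0$ to the derivative in $\varsigma$ and $4\omega H$ to the derivative in $\chi$, exactly as in Lemma 4.8. The other three terms are unchanged, so the remaining computations carry over. The change adds $O(1)$ to the stiffness, which we absorb in $K_4$.

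For strict feasibility, we move one coordinate of $x^\circ$. The timer $u_1$ occurs in no trigger, so all terms of $\Psi$ remain negative when $u_1$ is decreased. Since $u_1=2$ at $p_1$, the $u_1$ component of $v$ is $-M(2-10+9)=-M\ne0$.

Likewise, a clamp of level $J$ can be decreased, but it is more convenient to use the timer $u_3$, which occurs only in trigger 3 and with a positive coefficient. Since $u_3=-1$ at $p_1$, its component of $v$ is $11M$.

We therefore redefine $x^\circ$ by decreasing $u_3$ until $P(x^\circ)=-H/2$, or by decreasing $u_1$ if $P(x^\circ)$ is already below $-H/2$. All terms of $\Psi$ stay negative. With $\chi=\frac54H$, the last three terms of $\tilde F$ all equal $-H/4$. The first is negative for $\varsigma=-W-2H$. This proves the claim.

### 4.7 Main complexity results

**Theorem 4.9.** *There are absolute constants $\varepsilon_*,K>0$ with the following property. For every $\zeta\in(0,1]$ and every $\rho\ge\rho_0(\zeta)$, there is a strictly feasible problem satisfying $PA_1$–$PA_2$, with $n,m\le\rho^2$, for which the minimizer $x_0$ of $\Phi_{\rho/2}$ has $E(x_0)=1$. Every run of Algorithm 3.1 from $x_0$ with $\zeta$-admissible step lengths satisfies*

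$$E(x_k)>\varepsilon_*\qquad\text{for all }k\le K\zeta\rho^2 .$$

*Proof.* Choose $J$ so that $K_4\kappa\le\rho<2K_4\kappa$, and put $\gamma=\zeta/(1+\rho)$. Then

$$\frac{\zeta}{3K_4\kappa}\le\gamma\le\frac1{24\kappa},$$

and (4.16) holds for large $\rho$.

By Sections 4.2 and 4.6, $\tilde F$ is the penalty function $\Phi_\rho$ of a strictly feasible problem, and $(p_1,4H,\varsigma_0)$ minimizes $\Phi_{\rho/2}$. The problem has $O(N\kappa)=O(\kappa^2/M^4)$ variables and constraints, which is at most $\rho^2$.

By Lemma 4.8(c) and (L3), the first step leads to $(p_2,0,0)$.

Suppose that the run has reached $(p_{l-1},0,0)$, where $3\le l\le N-2$. Since $|P|<H$ on $\Omega_l$, Lemma 4.8(d) applies as long as $x\in\Omega_l$. The variables $\chi$ and $\varsigma$ then remain zero, and the direction is the Newton direction of $\Psi$. Moreover, (L1) for $\tilde F$ implies that $\Psi$ does not increase, and (L2) gives $t\ge\gamma$.

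By Lemma 4.7, the run therefore takes at least

$$\frac{\gamma\kappa}{4\bar t}\ge\frac{\zeta\kappa}{12K_2K_4M^2}$$

steps in $\Omega_l$ before all brakes of group $l$ are left. At that point, (4.15) and $|P(p_l)|<H$ give the hypotheses of (L3). The next iterate is $(p_l,0,0)$.

Summing over $3\le l\le N/2$, we see that reaching $(p_{N/2},0,0)$ takes at least

$$\Big(\frac N2-2\Big)\frac{\zeta\kappa}{12K_2K_4M^2}\ge K\zeta\rho^2$$

iterations. Here we used $N=\kappa/M^4$ and $\kappa>\rho/(2K_4)$.

It remains to compare the errors. We have $\sum_j\mu_j4^{J-j}=O(N)$. At a station, only three timers and one group of brakes are away from their minimizers, and at most one trigger is active. Hence

$$\Psi(p_l)=\mathrm{const}-M^2l+O(N+M^2).$$

The function $\tilde F-\Psi$ has the same value at all points $(p_l,0,0)$. It is $O(\kappa)$ there and at the starting point.

The decrease of $\tilde F$ from the start to $(p_{N/2},0,0)$ is therefore $O(\kappa)$. For large $N$, the error that remains at this point is at least

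$$\Psi(p_{N/2})-\Psi(p_{N-1})\ge\tfrac14M^2N=\frac{\kappa}{4M^2}.$$

Since $M$ is an absolute constant, the remaining error exceeds an absolute fraction $\varepsilon_*$ of the initial error. By (L1), the same holds at all earlier iterates.

Finally, multiplying $\hat x$ and $g(0)$ by a positive number $c$ multiplies all points by $c$ and all errors by $c^2$. It preserves admissibility of the step lengths. We choose $c$ so that $E(x_0)=1$. □

Combining the lower and upper bounds answers both questions of the introduction.

**Theorem 4.10.** *Fix $\varepsilon\in(0,\varepsilon_*]$, a standard search, and the parameters of Algorithm 3.2. Consider all strictly feasible problems satisfying $PA_1$–$PA_2$. Start at the minimizer $x_0$ of $\Phi_{\rho/2}$, normalized so that $E(x_0)=1$. As $\rho\to\infty$:*

*(a) the worst-case number of iterations that Algorithm 3.1 needs to reach $E\le\varepsilon$ is $\Theta(\rho^2)$;*

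*(b) Algorithm 3.2 reaches $E\le\varepsilon$ within $O(\rho)$ accepted steps and $O(\rho\log\rho)$ trial steps.*

*Proof.* Part (a) follows from Lemma 4.1 and Theorem 4.9.

Lemma 4.2 applies for large $\rho$ and bounds the number of accepted steps in (b). While $E>\varepsilon$, it also shows that every radius is at least $K_1\sqrt{2\varepsilon}/(1+\rho)$. Each iteration starts with a radius of at most $\delta_{\max}$, and each rejection multiplies the radius by at most $\alpha_1$. There are thus $O(\log\rho)$ rejections per iteration. □

## 5 Concluding Remarks

On Problem (1.1) with unrestricted dimension, one doubling of the penalty parameter can cost the line-search active-set Newton method $\Theta(\rho^2)$ iterations. Each of the two estimates in Lemma 4.1 loses a factor of order $\rho$, and the construction shows that both losses can persist together. The trust region avoids this through the Cauchy condition (3.1). It therefore improves the worst-case order even when the objective is quadratic and the constraints are linear.

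The constants $K$ and $\varepsilon_*$ are very small, and we have not tried to improve them. The example settles an order of growth and does not predict typical performance.

Several questions remain open.

- The lower bound concerns a fixed accuracy. We do not know whether the factor $\log(1/\varepsilon)$ implied by Lemma 4.1 is attained together with $\rho^2$.
- The example has order $\rho^2$ variables. The smallest dimension that permits $\Omega(\rho^2)$ iterations is not determined.
- We have not proved a matching lower bound for Algorithm 3.2 when its subproblems are solved exactly.
- With bounds on the variables, the algorithm of [8] scales and damps its steps. Lemma 4.2 does not cover that case.
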